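\documentclass[12pt,reqno,tbtags]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{fullpage}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}{\noindent\textsc{proof.} }
\newcommand{\done}{\ $\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Simulating a sample given its sum]{Simulating independent random vectors given their sum from generators for the summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an exact method for generating $n$ independent random vectors of $\RR^d$ conditional on their sum falling in a unit cube. It uses nothing but generators for the summands. For fixed $d$, a fixed common law with finite nonsingular covariance, and a cube whose probability is of order $n^{-d/2}$, the expected time is $O(n)$. The general bound allows the laws to differ.

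As a consequence, $n$ independent log-concave random variables with known densities, means and variances can be generated exactly given $d$ linear statistics in expected time $C_d\,n$. The bound is uniform over the densities and the linear forms, provided that the prescribed value is close to the mean, as it is after a maximum likelihood fit. This covers Meixner-Morris regression with shape parameters at least one. We also generate large Pearson IV samples ($a>1$) and gamma samples (shape above $1/3$) given their two-dimensional sufficient statistics in linear expected time, for fitted parameters in a compact set.
\end{abstract}

\maketitle

\section{Introduction}

The problem studied here arises in model checking. Let $Y_1,\ldots,Y_n$ be independent observations with densities
$$
\exp\left(\langle\theta,T_i(y)\rangle-k_i(\theta)\right)g_i(y),\quad i=1,\ldots,n,
$$
where $\theta\in\RR^d$ is unknown. The statistic $S=\sum_i T_i(Y_i)$ is sufficient. The law of the sample given $S=s$ therefore does not involve $\theta$, and draws from this law yield exact goodness-of-fit tests. Any value of $\theta$ may be used to produce the draws. The natural choice is the maximum likelihood estimate, for which $\EXP\{S\}=s$.

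Devroye and Hill (2025) solve this problem for the Meixner-Morris family with $d=1$ and $T_i(y)=y$. They remove one observation at a time, using the betaized density
$$
\frac{f_a(x)f_b(s-x)}{f_{a+b}(s)},
$$
where $f_a$ is the generalized hyperbolic secant density with shape $a$. Their generator is uniformly fast for $a,b\ge1$, so a whole sample costs $O(n)$. This route needs a formula for the density of every partial sum. Such formulas are lost when a covariate is added to the model, or when one passes to a two-parameter family such as the Pearson IV family of the same paper.

Without them, one can draw complete samples until $S$ is right. For i.i.d.\ lattice vectors and a central value of $s$, this takes time of order $n^{1+d/2}$. DeSalvo (2018) solves for the last few observations, which permits conditioning on events of probability zero but does not change that order. The recursive method of Arratia and DeSalvo (2016) again needs the laws of partial sums. Linear time is known for i.i.d.\ nonnegative integers with known probabilities and finite variance, in the setting of Galton-Watson trees (Devroye, 2012), and for large classes of combinatorial structures (Sportiello, 2021; Bodini and Durand, 2026). In statistics, the direct method of Engen and Lilleg{\aa}rd (1997) is exact under a pivotal condition (Lindqvist and Taraldsen, 2005). The two-parameter gamma family is usually handled by Markov chains or weighting; see Lockhart, O'Reilly and Stephens (2007), Diaconis, Holmes and Shahshahani (2013), and Lindqvist, Erlemann and Taraldsen (2022).

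We show that linear time does not depend on closure under convolution, or on any formula for the partial sums. For fixed $d$, we obtain exact generators for the following laws.

\begin{enumerate}
\item[(i)] Arbitrary independent random vectors, known only through their generators, given that their sum lies in a unit cube of positive probability. The expected time is linear under a second moment condition when the cube has probability of the largest possible order. Under the same moment condition, the number of generator calls is of optimal order for every cube (Theorem 1).
\item[(ii)] The same vectors together with one further summand, given the exact value of the total. This summand must have an exponentially bounded density and a suitable accept-reject routine (Theorem 2).
\item[(iii)] The data of a fitted regression model with log-concave responses and canonical link, given the sufficient statistic. The time per observation is bounded uniformly over all designs, densities and parameters (Theorem 3).
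\item[(iv)] Pearson IV samples with $a>1$ and gamma samples with shape above $1/3$, given both sufficient statistics. The time is linear for large $n$, uniformly over compact sets of fitted parameters (Theorem 4).
\end{enumerate}

\noindent
We know of no earlier linear time method for (i), for (iii) with general covariates, or for (iv). The fit in (iii) and (iv) is a one-time set-up that need only be approximate, and its cost is not counted. Our constants grow rapidly with $d$ and have not been tuned.

\section{The main result}

Time is measured in the real number model of Devroye (1986), and a call to a generator costs one unit. The letters $C$ and $c$ stand for positive constants that depend only on $d$ and may change from line to line. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

Let $X_1,\ldots,X_n$ be independent random vectors of $\RR^d$ with sum $S$. Put
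$$
\Lambda=s+[0,1)^d,\qquad p=\PROB\{S\in\Lambda\},
$$
and assume that $p>0$. Our target is the law $\mu$ of $(X_1,\ldots,X_n)$ given $S\in\Lambda$. For integer vectors and integer $s$, the condition is $S=s$. Boxes of other shapes are obtained by a linear change of coordinates.

Write $w(x)=x/\sqrt{1+|x|^2}$, let $X_i'$ be an independent copy of $X_i$, and define
\begin{equation}
W_i=\EXP\left\{w(X_i-X_i')\,w(X_i-X_i')^T\right\},\qquad W=\sum_{i=1}^nW_i,\qquad
\kappa=\frac{1}{p\sqrt{\det(I+W)}}.
\tag{1}
\end{equation}
The matrix $W_i$ is a truncated covariance matrix. It always exists, and $W_i\preceq I$.

\begin{theorem}
Algorithm 3 below receives $n$, $s$ and the $n$ generators, and no other information.
\begin{enumerate}
\item[(i)] For all laws with $p>0$, it halts almost surely and its output has law $\mu$. The expected number of generator calls is at most $Cn\kappa$.
\item[(ii)] Suppose that the $X_i$ have finite second moments and that, for some $\lambda\ge1$,
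\begin{equation}
\Cov\{X_i\}\preceq\lambda W_i,\quad i=1,\ldots,n.
\tag{2}
\end{equation}
Then the expected time is at most $C\left(n\kappa+\lambda^{d/2}\sqrt n\,\kappa^2\right)$.
\item[(iii)] Any algorithm with the same input that is exact for all laws with $p>0$ makes on average at least $c\lambda^{-d/2}n\kappa$ generator calls on every instance satisfying {\rm(2)}.
\end{enumerate}
\end{theorem}

For i.i.d.\ summands with finite nonsingular covariance, (2) holds with $\lambda$ depending only on the common law, and $\kappa$ is of order $1/(pn^{d/2})$. The expected time is thus $O(n)$ whenever $p$ is of order $n^{-d/2}$. By the local limit theorem, this is the case for large $n$ and $|s-\EXP\{S\}|=O(\sqrt n)$ if the law is aperiodic on $\mathbb{Z}^d$, or if its characteristic function has modulus less than one away from the origin (Stone, 1965).

The idea is to arrange $O(n)$ draws in a table whose pieces can be recombined into many candidate samples. A pruned search finds all candidates with sum in $\Lambda$. Choosing one of them gives a biased sample. A Markov chain removes the bias, and an inequality evaluated on the draws themselves tells us when the chain may be restarted.

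\begin{remark}
\textsc{labels.} If $X_i=T_i(Y_i)$, each draw of $X_i$ can carry its $Y_i$ as a label. The proofs are unchanged, and the labels of the output have the law of $(Y_1,\ldots,Y_n)$ given $S\in\Lambda$. $\square$
\end{remark}

\section{Two inequalities}

The first lemma is an anti-concentration bound of the kind found in Esseen (1968) and Hal\'asz (1977). The algorithm evaluates it, so we need an explicit constant.

\begin{lemma}
Let $D_1,\ldots,D_m\in\RR^d$, let $\xi_1,\ldots,\xi_m$ be independent fair bits, and put $M=I+\sum_iw(D_i)w(D_i)^T$. For every translate $\Lambda'$ of $[0,1)^d$,
$$
\PROB\Big\{\sum_i\xi_iD_i\in\Lambda'\Big\}\le\frac{(10\sqrt d)^d}{\sqrt{\det M}}.
$$
\end{lemma}

\pf
We may assume that all $D_i\ne0$. If $z$ is the center of $\Lambda'$, the indicator of $\Lambda'$ at $y$ is at most $e^{d/8}e^{-|y-z|^2/2}$. Writing the Gaussian as a Fourier transform bounds the probability by
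$$
e^{d/8}(2\pi)^{-d/2}\int e^{-|t|^2/2}\prod_{i\le m}\left|\cos(\langle t,D_i\rangle/2)\right|dt.
$$
For $i\le m$, put $w_i=w(D_i)$ and $\phi_i(u)=|\cos(u\sqrt{1+|D_i|^2}/2)|$. Let $w_{m+1},\ldots,w_{m+d}$ be the standard basis, with $\phi_i(u)=e^{-u^2/4}$ for these indices. Then $M=\sum_{i\le m+d}w_iw_i^T$, and the integral equals
$$
\mathcal J=\int e^{-|t|^2/4}\prod_{i\le m+d}\phi_i(\langle t,w_i\rangle)\,dt.
$$
For every $i$ and $\ell>0$,
\begin{equation}
\int e^{-u^2/(4d)}\phi_i(u)^{1/\ell}\,du\le13\sqrt{d\ell}.
\tag{3}
\end{equation}
Indeed, for $i>m$ the left side is at most $\sqrt{4\pi\ell}$. For $i\le m$, the function $\phi_i^{1/\ell}$ has period at most $2\pi$. Its mean over a period is at most $\sqrt{2\ell/\pi}$, because $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. An upper Riemann sum of $e^{-u^2/(4d)}$ with mesh at most $2\pi$ is at most $\sqrt{4\pi d}+4\pi$. The product of these two bounds gives (3).

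For a set $T$ of $d$ indices, put $r_T=\det(w_i:i\in T)^2/\det M$. These numbers sum to one by the Cauchy-Binet formula. The numbers $\ell_i=\sum_{T\ni i}r_T$ are positive and sum to $d$. Below, $T$ ranges over the sets with $r_T>0$. By H\"older's inequality,
$$
\mathcal J\le\prod_T\left(\int e^{-|t|^2/4}\prod_{i\in T}\phi_i(\langle t,w_i\rangle)^{1/\ell_i}\,dt\right)^{r_T}.
$$
In each integral, change variables to $u_i=\langle t,w_i\rangle$, $i\in T$, and use $|t|^2\ge\sum_{i\in T}u_i^2/d$. Then (3) and the arithmetic-geometric mean inequality give
$$
\mathcal J\le\frac{(13\sqrt d)^d}{\sqrt{\det M}}\prod_T\left(\frac{\prod_{i\in T}\ell_i}{r_T}\right)^{r_T/2}
\le\frac{(13\sqrt d)^d}{\sqrt{\det M}}\left(\sum_T\prod_{i\in T}\ell_i\right)^{1/2}.
$$
The last sum is at most $d^d/d!\le e^d$, and $13e^{5/8}/\sqrt{2\pi}<10$.\done

\begin{lemma}
Let $v_1,\ldots,v_m$ be independent random vectors of $\RR^d$ with finite second moments, and let $M=I+\sum_iv_iv_i^T$. Then
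$$
\EXP\{\det M\}\le\det\EXP\{M\}.
$$
If $|v_i|\le1$ for all $i$, then also
$$
\EXP\left\{(\det M)^{-2}\right\}\le C\,(\det\EXP\{M\})^{-2}.
$$
\end{lemma}

\pf
If $A$ is a fixed positive definite matrix and $V=\EXP\{vv^T\}$, then
$$
\EXP\{\det(A+vv^T)\}=(1+\tr(A^{-1}V))\det A\le\det(A+V).
$$
Applying this to one $v_i$ at a time proves the first claim.

For the second, let $G$ be an independent $d\times4$ matrix of i.i.d.\ standard normal variables, and put $r=\tr(G^TG)/2$ and $y_i=|G^Tv_i|^2/2\in[0,r]$. Given the $v_i$, the mean of $\exp(-\sum_iy_i)$ is $(\det M)^{-2}$. Now $e^{-y_i}\le1-y_i/(1+r)$, and the $y_i$ are independent given $G$. Hence
$$
\EXP\left\{(\det M)^{-2}\right\}\le\EXP\left\{\exp\left(-\frac{\tr\left(G^T(\EXP\{M\}-I)G\right)}{2(1+r)}\right)\right\}.
$$
On the set $j-1\le r<j$, where $j\ge1$, the density of $G$ is $(2\pi)^{-2d}e^{-r}\le(2\pi)^{-2d}e^{-(j-1)/2}e^{-r/(1+j)}$. This set therefore contributes at most
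$$
\frac{e^{-(j-1)/2}}{(2\pi)^{2d}}\int\exp\left(-\frac{\tr(G^T\EXP\{M\}G)}{2(1+j)}\right)dG
=\frac{e^{-(j-1)/2}(1+j)^{2d}}{(\det\EXP\{M\})^2}.
$$
Sum over $j$.\done

\section{Tables and paths}

A \emph{layout} is a partition of $\{1,\ldots,n\}$ into blocks $J_1,\ldots,J_L$, some of which may be empty, together with integers $K_1,\ldots,K_L$. It is drawn as follows.

\begin{algorithm}[H]
\caption{Drawing a layout}
\begin{algorithmic}[1]
\State $L\gets$ the least positive integer with $16^L\ge n$
\State for each $i$, let $D_i$ be the difference of two new copies of $X_i$
\State $H\gets\sum_iw(D_i)w(D_i)^T$
\State $h_k\gets\sqrt{\det(I+16^{-k}H)}$ for $0\le k\le L$
\State $K_k\gets\lceil3h_{k-1}/h_k\rceil$ for $1\le k\le L$
\State independently for each $i$, put $i$ in $J_k$ with probability $t_k=16^{-k}/\sum_{j=1}^L16^{-j}$
\end{algorithmic}
\end{algorithm}

The partition is independent of $H$, and $15\cdot16^{-k}\le t_k\le16^{1-k}$. Since $1\le h_{k-1}/h_k\le4^d$,
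$$
3\le\frac{3h_{k-1}}{h_k}\le K_k\le\frac{4h_{k-1}}{h_k}\le4^{d+1}.
$$
Put $N_0=1$, $N_k=K_1\cdots K_k$ and
$$
\delta_k=\sqrt{\det(I+16^{-k}W)}.
$$
Thus $\kappa=1/(p\delta_0)$, and $\delta_L\le2^{d/2}$ because $W\preceq nI$. Lemma 2 and the Cauchy-Schwarz inequality give $\EXP\{h_j/h_k\}\le C\delta_j/\delta_k$ for all $j$ and $k$. By telescoping, for $0\le j\le k\le L$,
\begin{equation}
\EXP\left\{\frac1{N_k}\right\}\le C\,3^{-k}\frac{\delta_k}{\delta_0},\qquad
\EXP\left\{\frac{N_k}{N_j}\right\}\le C\,4^{k-j}\frac{\delta_j}{\delta_k}.
\tag{4}
\end{equation}

A \emph{table} has $K_k$ rows for block $k$, and each of these rows has one entry for every $i\in J_k$. It has at most $4^{d+1}n$ entries in all. A \emph{path} selects one row in every block and so spells out a sample $(x_1,\ldots,x_n)$. The path is \emph{successful} if $\sum_ix_i\in\Lambda$. There are $N_L$ paths.

In a \emph{fresh} table, all entries are independent, and an entry with index $i$ is a copy of $X_i$. Let $Z$ be the fraction of its paths that are successful. If $Z>0$, let $X^*$ be the sample spelled by a uniformly chosen successful path. In a table \emph{planted at} $x=(x_1,\ldots,x_n)$, the first rows of the blocks spell $x$, and the remaining entries are independent copies as before. Let $Z_x$ be the fraction of successful paths in such a table. If $\sum_ix_i\in\Lambda$, then $Z_x>0$.

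\begin{lemma}
Conditionally on the layout, for every measurable $\varphi\ge0$,
$$
\EXP\{Z\varphi(X^*,Z)\}=p\int\EXP\{\varphi(x,Z_x)\}\,\mu(dx),
$$
where the product on the left is zero if $Z=0$.
\end{lemma}

\pf
The left side is the average, over the $N_L$ paths, of the expectation of $\varphi(\text{sample of the path},Z)$ on the event that the path is successful. Permuting the rows within blocks changes neither $Z$ nor the law of the table. So all paths contribute as much as the path through the first rows, whose contribution is the right side.\done

\begin{remark}
\textsc{references.} Recombining independent pools of draws is the idea of Neal (2003) and of the product-form estimators of Kuntz, Crucinio and Johansen (2022). Identities like Lemma 3 underlie particle Markov chain methods (Andrieu, Doucet and Holenstein, 2010). Geometrically shrinking subproblems appear in Arratia and DeSalvo (2016). $\square$
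\end{remark}

\section{A bound computed from the data}

By Lemma 3, accepting $X^*$ with probability proportional to $Z$ would be exact. But $Z$ has mean $p$ and can be as large as one, so this would gain nothing over plain rejection. We use instead a random bound on a conditional mean of $Z_x$ that holds for all $x$ at once.

A \emph{reserve} $F$ consists of the rows $2,\ldots,K_k$ of all blocks, filled with independent copies. Write $F_{i,a}$ for the entry with index $i$ in row $a$ of its block, and let $a^+$ be the cyclic successor of $a$ in $\{2,\ldots,K_k\}$. Note that $a^+\ne a$. To \emph{shuffle} $F$, flip one fair coin for each $i$, and on heads replace $F_{i,a}$ by $F_{i,a^+}$ for all $a$ simultaneously. A shuffled reserve has the same law as a reserve. From now on, $Z_x$ is computed from $x$ and a shuffled reserve.

From the unshuffled reserve, compute $D_{i,a}=F_{i,a^+}-F_{i,a}$ and
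\begin{equation}
q_{k,a}=\frac{(10\sqrt d)^d}{\sqrt{\det\left(I+\sum_{i\in J_k}w(D_{i,a})w(D_{i,a})^T\right)}},\qquad
B=\frac1{N_L}+\sum_{k=1}^L\frac1{N_k}\sum_{a=2}^{K_k}q_{k,a}.
\tag{5}
\end{equation}
This takes time at most $Cn$.

\begin{lemma}
For every $x$, we have $\EXP\{Z_x\mid\text{\rm layout},F\}\le B$. Furthermore, $\EXP\{B\}\le C/\delta_0$.
\end{lemma}

\pf
A uniformly random path uses only first rows with probability $1/N_L$. For $a\ge2$, it uses first rows in the blocks before $k$ and row $a$ in block $k$ with probability $1/N_k$. Fix such a path and all coins outside $J_k$. The sum along the path is then a constant plus $\sum_{i\in J_k}\xi_iD_{i,a}$, where the $\xi_i$ are the coins. By Lemma 1, it lies in $\Lambda$ with probability at most $q_{k,a}$. This proves the first claim.

Given $H$, the vectors that equal $w(D_{i,a})$ if $i\in J_k$, and $0$ otherwise, are independent. Their second moment matrices sum to $t_kW$. By Lemma 2,
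\begin{equation}
\EXP\{q_{k,a}^4\mid H\}\le C\delta_{k-1}^{-4}.
\tag{6}
\end{equation}
Together with (4), this gives
$$
\EXP\{B\}\le\EXP\left\{\frac1{N_L}\right\}+\sum_{k=1}^L\EXP\left\{\frac1{N_{k-1}}\right\}\frac{C}{\delta_{k-1}}
\le\frac C{\delta_0}\sum_{k=0}^L3^{-k}.\quad\square
$$

\section{The generator}

The algorithm works in independent rounds. The preparation of a round does not involve the current state.

\begin{algorithm}[H]
\caption{Preparing a round}
\begin{algorithmic}[1]
\State draw a layout
\State draw a fresh table, compute $Z$, and draw $X^*$ if $Z>0$
\Comment{see Section 7}
\State draw an independent reserve $F$ for the same layout, and compute $B$ by (5)
\State draw independent uniform $(0,1)$ variables $U$ and $U'$
\State Good $\gets[\,2UB\le Z\,]$
\State Reset $\gets[\,$Good and $U'\le1/4\,]$
\end{algorithmic}
\end{algorithm}

Given a prepared round and a state $x$ with $\sum_ix_i\in\Lambda$, a \emph{stay coin} is produced as follows. Shuffle the original $F$ with new coins, compute $Z_x$, and report ``true'' if $UZ_x>Z$. Let $r(x)$ be the conditional probability of ``true''. Stay coins need no generator calls. In a good round, Lemma 4 and Markov's inequality show that
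$$
r(x)\le\PROB\{Z_x>2B\mid\text{layout},F\}\le1/2\quad\text{for every }x.
$$

We use the following result of Huber (2016, Theorem 1). For given $b>1$ and $\gamma<1$, there is an algorithm that turns independent coins of unknown probability $r$, where $br<\gamma$, into one coin of probability $br$. It uses at most $9.5\,b/(1-\gamma)$ coins on average, with bounded extra work per coin. We take $b=4/3$ and $\gamma=3/4$, so that fewer than $51$ stay coins are needed on average.

\begin{algorithm}[H]
\caption{Generator for $(X_1,\ldots,X_n)$ given $S\in\Lambda$}
\begin{algorithmic}[1]
\Repeat
\State prepare a round
\Until{Reset}
\State $x\gets X^*$
\Loop
\State prepare a round
\If{Reset}
\State \textbf{return} $x$
\Comment{$x$ has law $\mu$}
\ElsIf{Good}
\State Stay $\gets$ a coin of probability $4r(x)/3$, made from stay coins
\Else
\State Stay $\gets$ one stay coin
\EndIf
\State \textbf{if} not Stay \textbf{then} $x\gets X^*$
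\EndLoop
\end{algorithmic}
\end{algorithm}

If $Z=0$, the round is not good and Stay is true, so $X^*$ is not needed.

\begin{lemma}
Let $\epsilon$ be the probability that a round is a reset. Then $\epsilon\ge c/\kappa$, and the output of Algorithm 3 has law $\mu$. The expected number of rounds of the second loop that begin with $x$ in a given measurable set $A$ is $\mu(A)/\epsilon$.
\end{lemma}

\pf
Given the layout, $B$ is independent of the fresh table. Let $y$ have law $\mu$, and let $Z_y$ be computed from a second reserve. By Lemma 3, Jensen's inequality and Lemma 4,
$$
4\epsilon=\EXP\left\{\frac Z{\max(Z,2B)}\right\}
=p\,\EXP\left\{\frac1{\max(Z_y,2B)}\right\}
\ge\frac p{\EXP\{Z_y\}+2\EXP\{B\}}\ge\frac p{3\EXP\{B\}}\ge\frac c\kappa.
$$

Consider the Markov chain that moves to $X^*$ in a reset round and otherwise follows the second loop. In a good round, averaging over $U'$, it stays with probability $(3/4)(4/3)r(x)=r(x)$. In any other round it also stays with probability $r(x)$. So its transition law is that of the rule ``move to $X^*$ if $UZ_x\le Z$''. Fix the layout and let $x$ have law $\mu$. By Lemma 3, the measure of the moves from $dx$ to $dy$ is
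$$
\mu(dx)\,\EXP\left\{\frac{Z}{\max(Z,Z_x)};\,X^*\in dy\right\}
=p\,\EXP\left\{\frac1{\max(Z_y,Z_x)}\right\}\mu(dx)\mu(dy),
$$
where $Z_x$ and $Z_y$ come from independent reserves. This is symmetric in $x$ and $y$, so $\mu$ is invariant.

Whether a round is a reset does not depend on the state. Let $\nu$ be the law of $X^*$ given a reset, and let $R$ be the transition kernel given no reset. Invariance reads $\mu=\epsilon\nu+(1-\epsilon)\mu R$, and iteration yields
$$
\mu=\sum_{j\ge0}\epsilon(1-\epsilon)^j\,\nu R^j.
$$
Round $j+1$ of the second loop takes place with probability $(1-\epsilon)^j$. It then begins in a state of law $\nu R^j$, and independently of that state it is the last round with probability $\epsilon$. Both remaining claims follow.\done

Since $\epsilon\le1$, the lemma also shows that $\kappa\ge c$.

\begin{remark}
\textsc{references.} Comparing a fresh weight with a weight regrown around the current state is the acceptance rule of Siepmann and Frenkel (1992). Returning the state held just before a regeneration is the principle of Murdoch and Green (1998) and Wilson (2000). The closest earlier construction is that of Lee, Doucet and {\L}atuszy\'nski (2014), who use Huber's algorithm to simulate the residual kernel $R$. Their method requires a known lower bound on the regeneration probability. Here that knowledge is replaced by the random number $B$, which is valid for all laws, and $\epsilon$ is never computed. $\square$
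\end{remark}

\section{Listing the successful paths}

There can be more than $n^{d/2}$ paths, so we cannot afford to inspect them all. Let $R_{j,a}$ be the sum of row $a$ of block $j$, and let $\bar R_j$ be the average of these sums over $a$. For $1\le k<L$, define
$$
A_k=I+\sum_{j>k}(j-k)^4\sum_{a=1}^{K_j}(R_{j,a}-\bar R_j)(R_{j,a}-\bar R_j)^T,\qquad
\|v\|_{(k)}=\sqrt{v^TA_k^{-1}v}.
$$
Call a partial path $(a_1,\ldots,a_k)$ \emph{alive} if
$$
\Big\|\sum_{j\le k}R_{j,a_j}+\sum_{j>k}\bar R_j-s\Big\|_{(k)}\le\sqrt d+2.
$$
We have $\|v\|_{(k)}\le|v|$, and $\|R_{j,a}-\bar R_j\|_{(k)}\le(j-k)^{-2}$ for $j>k$. By the triangle inequality, every initial segment of a successful path is alive.

The search starts from the empty path, extends only those partial paths that are alive, and tests the complete paths it reaches for success. It finds all successful paths. Its time, including the choice of $X^*$, is at most $C(n+\mathcal N)$, where $\mathcal N$ is the number of alive partial paths of lengths $1,\ldots,L-1$.

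We will use a covering bound. If $A\succeq I$ and $r\le C$, then
\begin{equation}
\text{a translate of }\{v:v^TA^{-1}v\le r^2\}\text{ meets at most }C\sqrt{\det A}\text{ cubes of the unit grid}.
\tag{7}
\end{equation}
This holds because those cubes lie in the concentric ellipsoid of radius $r+\sqrt d$.

\begin{lemma}
Assume {\rm(2)}, and draw a random layout. Then $\EXP\{\mathcal N\}\le C\lambda^{d/2}\kappa\sqrt n$, both for a fresh table and for a table planted at an independent $x$ of law $\mu$.
\end{lemma}

\pf
Given the partition, let $Q_j$ be the supremum, over the translates of the unit cube, of the probability that $\sum_{i\in J_j}X_i$ lies in the translate. A shuffled row is a copy of $(X_i)_{i\in J_j}$, so Lemma 1 gives $Q_j\le\EXP\{q_{j,2}\mid\text{layout}\}$. By (6),
\begin{equation}
\EXP\{Q_j^4\}\le C\delta_{j-1}^{-4}.
\tag{8}
\end{equation}

Next we bound $\det A_k$ for a fresh table. Put $\Sigma_i=\Cov\{X_i\}$. For $i\in J_j$, let $b_i=4^{d+1}(j-k)^4$ if $j>k$, and $b_i=0$ otherwise. Replacing $\bar R_j$ by $\sum_{i\in J_j}\EXP\{X_i\}$ can only increase $A_k$ in the order $\preceq$. The row sums are independent given the layout, so Lemma 2 yields
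$$
\EXP\{\det A_k\mid\text{layout}\}\le\Psi_k,\qquad\text{where }\Psi_k=\det\Big(I+\sum_ib_i\Sigma_i\Big).
$$
Let $M=I+16^{-k}W$ and $\tau_i=\tr(M^{-1}\Sigma_i)/d$. The arithmetic-geometric mean inequality for eigenvalues gives
$$
\Psi_k\le\delta_k^2\Big(1+\sum_ib_i\tau_i\Big)^d.
$$
By (2), $\tau_i\le\lambda$ and $\sum_i\tau_i\le16^k\lambda$. The $b_i$ are independent, and $\EXP\{b_i^m\}\le C16^{-k}$ for $1\le m\le d$. Hence $\sum_i\EXP\{(b_i\tau_i)^m\}\le C\lambda^m$ for these $m$. Expanding the $d$-th power and grouping equal indices, we obtain
\begin{equation}
\EXP\{\Psi_k\}\le C\lambda^d\delta_k^2.
\tag{9}
\end{equation}

Now take a partial path of length $k$ that uses an unplanted row in block $j\le k$. Condition on the layout and on all other rows. The partial path is alive only if the sum of that row lies in an ellipsoid that is now fixed. By (7), this has probability at most $CQ_j\sqrt{\det A_k}$.

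In a fresh table, this applies with $j=1$ to all $N_k$ partial paths. The $N_k$ depend only on $H$, while $Q_j$ and $\Psi_k$ depend only on the partition. By (4), (8) and (9), the expected number of alive partial paths of length $k$ is at most
$$
C\,\EXP\{N_k\}\,\EXP\{Q_1\sqrt{\Psi_k}\}\le C\lambda^{d/2}4^k.
$$

In a planted table, $A_k$ does not involve the coordinates of $x$ in $J_1$. Under $\mu$, the other coordinates have density at most $Q_1/p$ with respect to their unconditional law. Therefore
$$
\EXP\{\sqrt{\det A_k}\mid\text{layout}\}\le\frac{Q_1}{p}\sqrt{\Psi_k}.
$$
One partial path of length $k$ uses only planted rows, and at most $N_k/N_{j-1}$ have their first unplanted row in block $j$. By (4), (8), (9) and H\"older's inequality with exponents $4,4,2$, the expected number that are alive is at most
$$
1+\frac Cp\sum_{j=1}^k\EXP\left\{\frac{N_k}{N_{j-1}}\right\}\EXP\{Q_jQ_1\sqrt{\Psi_k}\}
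\le1+\frac Cp\sum_{j=1}^k4^{k-j+1}\frac{\delta_{j-1}}{\delta_k}\cdot\frac{\lambda^{d/2}\delta_k}{\delta_{j-1}\delta_0}
\le1+C\lambda^{d/2}\kappa\,4^k.
$$
Sum over $k$, and use $4^L\le4\sqrt n$ and $\kappa\ge c$.\done

\section{Putting things together}

\noindent
\textsc{proof of theorem 1.}
By Lemma 5, the output has law $\mu$, and the expected number of rounds is $2/\epsilon\le C\kappa$. A round makes at most $Cn$ generator calls. This proves (i).

Assume (2). By Lemma 6, preparing a round takes expected time at most $C(n+\lambda^{d/2}\kappa\sqrt n)$. The same bound holds for one stay coin when the state has law $\mu$. Given the round and the state, Wald's identity bounds the expected cost of all stay coins of the round by $51$ times that of one. By the last claim of Lemma 5, the expected cost of the second loop is $1/\epsilon$ times the expected cost of a round that begins in a state of law $\mu$. The first loop costs no more. This proves (ii).

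For (iii), fix $i$ and a point $v$ that is not an atom of $X_i$, and put $q=\PROB\{S-X_i+v\in\Lambda\}$. Alter the $i$-th generator so that each call independently returns $v$ with probability $t\in(0,1)$. The $i$-th output of an exact algorithm now equals $v$ with probability $tq/((1-t)p+tq)$, whereas that probability was zero before. Let $m_i$ be the expected number of calls to the $i$-th generator on the original instance. Under the obvious coupling, the two runs differ with probability at most $tm_i$. Letting $t\downarrow0$ gives $m_i\ge q/p$.

By Chebyshev's inequality and (7) with $A=I+\lambda W$, some translate of $[0,1)^d$ contains $S-X_i$ with probability at least $c\lambda^{-d/2}/\delta_0$. Choose $v$ so that this translate is $\Lambda-v$. If $v$ is an atom, use non-atoms $v+(u,\ldots,u)$ with $u\downarrow0$. Since $\Lambda$ is half-open, Fatou's lemma shows that nothing is lost in the limit. Thus $m_i\ge c\lambda^{-d/2}\kappa$ for every $i$.\done

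\section{Conditioning on the exact value of the sum}

To condition on an event of probability zero, we set aside a small part $Y_0$ of the sample, independent of $X_1,\ldots,X_n$. Assume that its contribution $X_0\in\RR^d$ to the statistic has a density satisfying
$$
f_0(v)\le Ae^{-\|v\|_1},\quad v\in\RR^d.
$$
Other exponential rates reduce to this one by scaling the statistic. A \emph{completion routine} receives $v$ and succeeds with probability $f_0(v)e^{\|v\|_1}/A$. On success, it returns a draw of $Y_0$ given $X_0=v$.

The total $X_0+S$ has density $f(s)=\EXP\{f_0(s-S)\}$. When $f(s)>0$, we use the standard version of the conditional law given $X_0+S=s$. In it, $(X_1,\ldots,X_n)$ has density $f_0(s-S)/f(s)$ with respect to its unconditional law, and $Y_0$ is then drawn given $X_0=s-S$. Below, $V$ is an auxiliary independent summand with density $2^{-d}e^{-\|v\|_1}$.

\begin{algorithm}[H]
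\caption{Generator given $X_0+S=s$}
\begin{algorithmic}[1]
\Loop
\State draw $(V,X_1,\ldots,X_n)$ given $V+S\in s+[0,1)^d$ by Algorithm 3
\State $v\gets s-S$
\State with probability $\exp(\|V\|_1-\|v\|_1-d)$, call the completion routine at $v$
\State \textbf{if} it was called and succeeded \textbf{then return} $(Y_0,X_1,\ldots,X_n)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Assume that a completion routine is available, that $f(s)>0$, and that {\rm(2)} holds. Put
$$
\kappa_0=\frac A{f(s)\sqrt{\det(I+W)}}.
$$
Then Algorithm 4 is exact. On average it makes at most $C\kappa_0$ calls to the routine and spends time at most $C(n\kappa_0+\lambda^{d/2}\sqrt n\,\kappa_0^2)$ outside these calls.
\end{theorem}

\pf
Let $p'$ and $\kappa'$ be the values of $p$ and $\kappa$ for the summands $V,X_1,\ldots,X_n$. The condition in line 2 says that $V\in v+[0,1)^d$, so the probability in line 4 is at most one. Integrate $V$ over this cube. One iteration then returns $(X_1,\ldots,X_n)$ with subprobability density
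$$
\frac1{p'}\cdot(2e)^{-d}e^{-\|v\|_1}\cdot\frac{f_0(v)e^{\|v\|_1}}A=\frac{f_0(s-S)}{(2e)^dAp'}
$$
with respect to the unconditional law. This proves exactness, and shows that the expected number of iterations is $m=(2e)^dAp'/f(s)$.

As $\kappa'\le1/(p'\sqrt{\det(I+W)})$, we have $m\kappa'\le C\kappa_0$. Since $m\ge1$ and $\kappa'\ge c$, both $\kappa'$ and $m$ are at most $C\kappa_0$. The summand $V$ satisfies (2) with a constant depending only on $d$. Now apply Theorem 1(ii) and Wald's identity.\done

\section{Log-concave regression}

The next bound places no condition on the sizes of the variances or on the geometry of the design.

\begin{theorem}
Let $Y_1,\ldots,Y_n$ be independent real random variables with known means and variances, whose densities are log-concave and can be evaluated in unit time. Let $a_1,\ldots,a_n$ span $\RR^d$, and let $m$ and $\Sigma$ be the mean and covariance matrix of $\sum_ia_iY_i$. If
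\begin{equation}
(s-m)^T\Sigma^{-1}(s-m)\le1/81,
\tag{10}
\end{equation}
then $(Y_1,\ldots,Y_n)$ can be generated exactly given $\sum_ia_iY_i=s$ in expected time at most $Cn$, where $C$ depends only on $d$.
\end{theorem}

\pf
If $n=d$, solve a linear system. So let $n>d$. By changing $a_i$ and $s$, we may assume that each $Y_i$ has mean $0$ and variance $1$. A log-concave density $g$ with these moments, mode $y^*$ and maximum $M$ satisfies
$$
g(y)\le Me^{1-M|y-y^*|},\qquad\frac1{\sqrt{12}}\le M\le1,\qquad|y^*|\le\sqrt3.
$$
The first inequality is from Devroye (1984); sources for the other two are given by Devroye and Hill (2025). They imply
\begin{equation}
g(y)\le e^{3/2-|y|/4}.
\tag{11}
\end{equation}
In particular, each $Y_i$ can be generated in bounded expected time by rejection.

Select $d$ of the vectors $a_i$ one after another, each time taking the one farthest from the span of those already selected. This takes time at most $Cn$. Number them $a_1,\ldots,a_d$, and let $u_1,\ldots,u_d$ be their Gram-Schmidt residuals. The selection rule gives $|\langle a_i,u_j\rangle|\le|u_j|^2$ for all $i$ and $j$. If $a_i=\sum_{j\le d}z_ja_j$, taking inner products with $u_j$ shows that $|z_j|\le1+\sum_{l>j}|z_l|$, and so $|z_j|\le2^{d-j}$. After a linear change of coordinates, which preserves (10), the statistic becomes
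$$
X_0+\sum_{i>d}X_i,\qquad X_0=\tfrac14(Y_1,\ldots,Y_d),\qquad X_i=b_iY_i,\qquad|b_i|\le C.
$$
By (11), we can take $A=(4e^{3/2})^d$. The completion routine evaluates $d$ densities, flips a coin, and returns $4v$.

Let $\zeta_i$ be the difference of two independent copies of $Y_i$. Its density is at most one, so $\PROB\{|\zeta_i|\ge1/4\}\ge1/2$. Hence
$$
W_i=\EXP\left\{\frac{\zeta_i^2}{1+|b_i|^2\zeta_i^2}\right\}b_ib_i^T\succeq c\,b_ib_i^T,\quad i>d.
$$
Thus (2) holds with $\lambda=C$, and $\Sigma\preceq C(I+W)$ in the new coordinates.

The density $f$ of the statistic is log-concave by Pr\'ekopa's theorem. A log-concave density on $\RR^d$ with mean zero and identity covariance is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin (Lov\'asz and Vempala, 2007, Theorem 5.14). So (10) gives $f(s)\ge2^{-8d}/\sqrt{\det\Sigma}$, and $\kappa_0\le C$. Apply Theorem 2.\done

In the model of the introduction with $T_i(y)=a_iy$ and log-concave $g_i$, the left side of (10) is the score statistic at the chosen $\theta$. It vanishes at the maximum likelihood estimate. Any approximate fit that brings it below $1/81$ will do, and the error of the fit has no effect on the law of the output.

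\begin{remark}
\textsc{meixner-morris regression.} The Meixner-Morris density with shape $\rho$ and natural parameter $\vartheta\in(-\pi/2,\pi/2)$ is proportional to $e^{\vartheta y}|\Gamma((\rho+iy)/2)|^2$. Its mean is $\rho\tan\vartheta$ and its variance is $\rho/\cos^2\vartheta$. Devroye and Hill work with log-concave bounds for it, but for $\rho\ge1$ it is itself log-concave.

To see this, put $u=\operatorname{Re}\,(\log\Gamma)''$. The second derivative of the logarithm of the density is $-u((\rho+iy)/2)/2$. The function $u$ is harmonic on $\operatorname{Re}z\ge1/2$ and tends to zero at infinity there. The reflection formula gives $u(1/2+it)=\pi^2/(2\cosh^2\pi t)>0$. By the minimum principle, $u\ge0$ on the half-plane.

Theorem 3 therefore applies to every fitted model with $\rho_i\ge1$ and $\vartheta_i=\langle a_i,\theta\rangle$, if a density evaluation counts as one step. When $d=1$ and all $a_i=1$, the fit is $\tan\theta=s/\sum_i\rho_i$, and we recover the linear time of Devroye and Hill without using closure under convolution. $\square$
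\end{remark}

\section{The Pearson IV and gamma families}

When the statistic is nonlinear, the conditional law lives on a curved surface. We treat two families with densities
$$
\gamma\exp(\alpha y-\beta\psi(y)),\quad y\in\mathcal D,
$$
where $\gamma$ is the normalization constant. The statistic of one observation is $X=(Y,\psi(Y))$.

\begin{enumerate}
\item[(i)] $\mathcal D=(-\pi/2,\pi/2)$, $\psi(y)=-\log\cos y$, $\alpha\in\RR$ and $\beta>0$. Then $\tan Y$ has the Pearson IV density, proportional to $e^{\alpha\arctan x}(1+x^2)^{-a}$, with $a=1+\beta/2>1$.
\item[(ii)] $\mathcal D=\RR$, $\psi(y)=e^y$, $\alpha>1/3$ and $\beta>0$. Then $e^Y$ is gamma with shape $\alpha$ and rate $\beta$.
\end{enumerate}

\begin{theorem}
Let $\Theta$ be a compact set of parameters $(\alpha,\beta)$ allowed in {\rm(i)} or in {\rm(ii)}, and let $b>0$. There are $n_0$ and $C'$, depending only on the family, $\Theta$ and $b$, with the following property. Given $n\ge n_0$, $(\alpha,\beta)\in\Theta$ and $s$ with $|s-n\EXP\{X\}|\le b\sqrt n$, an i.i.d.\ sample can be generated exactly given $\sum_{i\le n}(Y_i,\psi(Y_i))=s$ in expected time at most $C'n$. Only elementary functions are evaluated, and $\gamma$ is not needed.
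\end{theorem}

\pf
We set aside three observations and construct a completion routine for them. Suppose that $y_1<y_2<y_3$ satisfy $\sum y_i=u$ and $\sum\psi(y_i)=v$. Put $z=u/3$. By strict convexity,
\begin{equation}
z\in\mathcal D,\qquad v>3\psi(z).
\tag{12}
\end{equation}
Let $\eta=1$ in case (i) and $\eta=e^z$ in case (ii), so that $\psi''\ge\eta$ to the right of $z$. Define $R>0$ by $\eta R^2/2=v-3\psi(z)$. Then
$$
\frac{\eta R^2}2=\sum_{i=1}^3\left(\psi(y_i)-\psi(z)-\psi'(z)(y_i-z)\right).
$$
All three terms are nonnegative, and the last is at least $\eta(y_3-z)^2/2$. So $y_3-z\le R$. As $\sum(y_i-z)=0$, it follows that $|y_2-z|\le R$ and $\sum|y_i-z|\le4R$. Put $\Delta=\psi'(y_3)-\psi'(y_1)$. The $i$-th term is at most $\Delta|y_i-z|$, and therefore
$$
\Delta\ge\eta R/8.
$$

The routine fails unless (12) holds. It draws $y_2$ uniformly on $[z-R,z+R]$ and solves the two equations for $y_1<y_3$. By strict convexity there is at most one solution, and it is explicit. In case (i), $y_1+y_3=u-y_2$ and
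$$
\cos(y_3-y_1)=\frac{2e^{-v}}{\cos y_2}-\cos(u-y_2).
$$
In case (ii), $e^{y_1}$ and $e^{y_3}$ have sum $v-e^{y_2}$ and product $e^{u-y_2}$. The routine fails unless it obtains points $y_1<y_2<y_3$ of $\mathcal D$. Otherwise it keeps the triple with probability $\eta R/(8\Delta)$ and permutes it at random. A kept value of $y_2$ thus has subprobability density $\eta/(16\Delta)$.

On ordered triples, the map $(y_1,y_2,y_3)\mapsto(u,v,y_2)$ is one-to-one, and its Jacobian has absolute value $\Delta$. For three independent observations, the two sums and the median therefore have joint density $6\gamma^3e^{\alpha u-\beta v}/\Delta$. Hence a kept triple has the correct conditional law, and the probability of keeping a triple is
$$
\frac{f_0(u,v)}{96\gamma^3E(u,v)},\qquad\text{where }E(u,v)=\frac{e^{\alpha u-\beta v}}\eta
$$
and $f_0$ is the density of the two sums.

There are positive constants $A_1$ and $c_1$, depending only on $\Theta$, such that
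$$
E(u,v)\le A_1e^{-c_1(|u|+|v|)}\quad\text{on the set (12)}.
$$
In case (i), this holds because $|u|<3\pi/2$ and $v>0$. In case (ii), it holds because $E(u,v)=e^{(\alpha-1/3)u-\beta v}$ and $v>3e^{u/3}$. Add a last coin of probability $E(u,v)e^{c_1(|u|+|v|)}/A_1$. The result is a constant time completion routine for the statistic scaled by $c_1$, with $A=96\gamma^3A_1/c_1^2$. This number is bounded on $\Theta$ and is never computed.

The other $n-3$ observations have uniformly fast generators that use only elementary functions; see Devroye and Hill (2025) for (i) and Devroye (1986) for (ii). Their covariance matrix and their matrix $W_i$ are positive definite and continuous in $(\alpha,\beta)$. So (2) holds with one $\lambda$ on all of $\Theta$, and $\sqrt{\det(I+W)}$ is at least a constant times $n$.

It remains to bound $f(s)$ from below. Let $\chi$ be the characteristic function of $X$. Since $f_0$ is bounded uniformly on $\Theta$, so is $\int|\chi|^6$, by Plancherel's identity. For $r>0$, we have $\sup_{|t|\ge r}|\chi(t)|<1$, because $\chi^3$ is the transform of a density. This supremum is continuous in $(\alpha,\beta)$, as the law of $X$ is continuous in total variation. The third moments are bounded on $\Theta$. The Fourier proof of the local limit theorem for densities thus applies uniformly on $\Theta$. It shows that $f(s)$, which is continuous in $s$ for $n\ge6$, is at least a constant times $1/n$ when $n\ge n_0$ and $|s-n\EXP\{X\}|\le b\sqrt n$. So $\kappa_0$ is bounded, and Theorem 2 finishes the proof.\done

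\section{Conclusion}

In fixed dimension and under the second moment condition (2), a sample whose sum lies in a prescribed cube with $\kappa=O(1)$ costs only a constant factor more than an unconditioned sample, even when the laws are unknown. One completion routine of bounded size extends this to exact values of the sum. For fitted log-concave regression models, the factor depends on the number of covariates alone. We have not obtained polynomial dependence on $d$, linear time for summands of infinite variance, or Theorem 4 for the remaining values of the shape parameters.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

C. Andrieu, A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B}, 72:269--342.

R. Arratia and S. DeSalvo (2016). Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. \emph{Combinatorics, Probability and Computing}, 25:324--351.

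O. Bodini and F. Durand (2026). Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661.

S. DeSalvo (2018). Probabilistic divide-and-conquer: deterministic second half. \emph{Advances in Applied Mathematics}, 92:17--50.

L. Devroye (1984). A simple algorithm for generating random variates with a log-concave density. \emph{Computing}, 33:247--257.

L. Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer, New York.

L. Devroye (2012). Simulating size-constrained Galton-Watson trees. \emph{SIAM Journal on Computing}, 41:1--11.

L. Devroye and J. R. Hill (2025). Simulating random variates from the Pearson IV and betaized Meixner-Morris distributions. arXiv preprint.

P. Diaconis, S. Holmes and M. Shahshahani (2013). Sampling from a manifold. \emph{IMS Collections}, 10:102--125.

S. Engen and M. Lilleg{\aa}rd (1997). Stochastic simulations conditioned on sufficient statistics. \emph{Biometrika}, 84:235--240.

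C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 9:290--308.

G. Hal\'asz (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8:197--211.

M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25:577--591.

J. Kuntz, F. R. Crucinio and A. M. Johansen (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing}, 32.

A. Lee, A. Doucet and K. {\L}atuszy\'nski (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

B. H. Lindqvist, R. Erlemann and G. Taraldsen (2022). Conditional Monte Carlo revisited. \emph{Scandinavian Journal of Statistics}, 49. arXiv:2010.07065.

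B. H. Lindqvist and G. Taraldsen (2005). Monte Carlo conditioning on a sufficient statistic. \emph{Biometrika}, 92:451--464.

R. A. Lockhart, F. J. O'Reilly and M. A. Stephens (2007). Use of the Gibbs sampler to obtain conditional tests, with applications. \emph{Biometrika}, 94:992--998.

L. Lov\'asz and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30:307--358.

D. J. Murdoch and P. J. Green (1998). Exact sampling from a continuous state space. \emph{Scandinavian Journal of Statistics}, 25:483--502.

R. M. Neal (2003). Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto.

J. I. Siepmann and D. Frenkel (1992). Configurational bias Monte Carlo: a new sampling scheme for flexible chains. \emph{Molecular Physics}, 75:59--70.

A. Sportiello (2021). Boltzmann sampling of irreducible context-free structures in linear time. arXiv:2105.12881.

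C. Stone (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Annals of Mathematical Statistics}, 36:546--551.

D. B. Wilson (2000). How to couple from the past using a read-once source of randomness. \emph{Random Structures and Algorithms}, 16:85--113.

\endgroup

\end{document}
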